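\documentclass[conference,10pt]{IEEEtran}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\dopt}{\delta_{\rm opt}}

\begin{document}
\title{Closed-Form Sensing Thresholds and the Value of Queue Information in Hardware Constrained Dynamic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user that senses channels one at a time must decide when to stop and transmit. For equally available channels, Vassilaras and Alexandropoulos showed that a staircase-shaped stopping rule maximizes the Large Deviations (LD) exponent of the queuing delay, and found it by enumerating exponentially many staircases. We give the staircase in closed form, up to one scalar root, for independent channels with unequal idle probabilities, adaptive sensing order, and finite-state Markov arrivals. After a traffic-independent precomputation, it is found with logarithmically many rule evaluations. We also show that their greedy algorithm, whose optimality was left open, can fail. We then allow the rule to change between periods according to the history of the queue. We prove an upper bound on the exponent of every such policy, and a necessary and sufficient condition for the best fixed rule to remain optimal. Under an explicit burstiness condition, a policy with three rules attains the upper bound.
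\end{abstract}

\section{Introduction}\label{sec:intro}
In Dynamic Spectrum Access (DSA), a Secondary User (SU) may transmit only on channels that it has found idle. A simple radio examines one channel at a time and cannot transmit meanwhile, so each further measurement trades transmission time for a chance of more bandwidth. The resulting service is random. When Quality of Service (QoS) is measured by the probability of a long queuing delay, the whole service distribution matters, and not just its mean.

In \cite{Jia}, this trade-off was posed as an optimal stopping problem for the mean throughput. Also for throughput, \cite{Jiang} showed that a user seeking one fixed-rate channel should sense in decreasing order of availability, and \cite{Xu} proved a one-stage look-ahead rule optimal in a related model. Delay tails are commonly analyzed through Large Deviations (LD) and effective capacity \cite{Chang,GW,WuNegi}. In \cite{Chen}, risk-sensitive control was used to optimize this measure for constant arrivals and one sensed channel per slot. LD-optimal scheduling among several queues was studied in \cite{SR,VL}. The closest work is that of Vassilaras and Alexandropoulos \cite{VA}, of which we know no later improvement. They maximize the delay exponent in the model of \cite{Jia}, for $W$ equally available channels and one rule used in all periods. Their two theorems state that the optimal decision is monotone in the number of sensed channels and in the number of idle ones. Their Algorithm~A enumerates the resulting $2^{W-1}$ staircases. They leave open whether their greedy Algorithm~B is optimal, and they defer unequal idle probabilities to future work.

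In this paper, we determine the optimal staircase explicitly, for independent channels with unequal idle probabilities and with the sensing order optimized as well (Theorem~\ref{th:rule}). This leaves at most $1+W(W-1)/2$ candidates, which can be bisected, and it shows that Algorithm~B is not always optimal (Theorem~\ref{th:alg}). We then drop the restriction to one rule. We bound the exponent of all causal policies (Theorem~\ref{th:upper}), characterize exactly when they beat the best fixed rule (Theorem~\ref{th:iff}), and attain the bound under a burstiness condition (Theorem~\ref{th:exact}). When the conditions of both Theorems~\ref{th:iff} and~\ref{th:exact} fail, we prove that adaptation helps but do not determine the optimal exponent.

\section{Problem Formulation}\label{sec:problem}
A period consists of $K\ge W\ge2$ sensing slots. Channel $i$ is idle with probability $p_i$, where $1>p_1\ge\dots\ge p_W>0$, independently across channels and periods. A \emph{rule} $\pi$ specifies, after each sequence of outcomes within a period, whether to stop or which unsensed channel to sense next. The set $\Pi$ of rules is finite. Stopping after $k$ measurements with $s$ idle channels gives the service $R_\pi=s(K-k)$; we take the constant $c$ of \cite{VA} as the unit of work. For $\theta\ge0$, put
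\begin{equation}\label{eq:psi}
\psi_\pi(\theta)=-\log\EE e^{-\theta R_\pi},\qquad
\psi(\theta)=\max_{\pi\in\Pi}\psi_\pi(\theta).
\end{equation}
Since $\PP\{R_\pi=0\}>0$, each $\psi_\pi$ is bounded. It is strictly increasing and strictly concave unless $R_\pi\equiv0$. Hence $\psi(\theta)/\theta$ decreases strictly from $\max_\pi\EE R_\pi$ to $0$. The function $\psi$ itself need not be concave.

The arrivals are $A_t=a(X_t)\ge0$, where $X$ is a finite irreducible Markov chain with transition matrix $P$, independent of the channels. Their stationary mean satisfies $0<\bar a<\max_\pi\EE R_\pi$. Let $e^{\Lambda(\theta)}$ and $r_\theta>0$ be the Perron eigenvalue and right eigenvector of $[P(x,y)e^{\theta a(y)}]$. The function $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\bar a$.

Let $\theta_\pi$ be the positive root of $\Lambda=\psi_\pi$, or $0$ if there is none, and let $\theta^*$ be the positive root of $\Lambda=\psi$. As $\Lambda(\theta)/\theta$ is nondecreasing, these roots are unique, and for $\theta>0$
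\begin{equation}\label{eq:sign}
\operatorname{sgn}(\theta_\pi-\theta)=\operatorname{sgn}\big(\psi_\pi(\theta)-\Lambda(\theta)\big).
\end{equation}
The same relation holds for $\theta^*$ and $\psi$. We write
\[
\delta^*=\Lambda(\theta^*),\qquad a^*=\Lambda'(\theta^*),
\]
so that $\bar a\le\delta^*/\theta^*\le a^*$.

A \emph{causal policy} chooses the rule $\pi_t$ of period $t$ from $X_0,\dots,X_t$, the channel states of earlier periods, and independent randomness. It is \emph{static} if $\pi_t$ is constant. Let $S_t$ be the resulting service and $\mathcal F_t$ the history through period $t$. Write $A(u,t]$ and $S(u,t]$ for sums over periods $u+1,\dots,t$. The first-in-first-out queue obeys $Q_t=(Q_{t-1}+A_t-S_t)^+$ with $Q_0=0$. For an integer delay bound $d$, the event that work which arrived by period $t$ is still waiting after period $t+d$ is
\begin{align*}
L_t&=\{Q_{t+d}>A(t,t+d]\}\\
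&=\{A(u,t]>S(u,t+d]\text{ for some }0\le u<t\}.
\end{align*}
The probability of excessive delay is
\[
\mathcal P_d=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\PP(L_t).
\]
An exponent $\delta$ is \emph{achievable} if there are causal policies, one for each $d$, with $\mathcal P_d\le e^{-\delta d+o(d)}$. Let $\dopt$ be the supremum of the achievable exponents. A static rule with $\EE R_\pi>\bar a$ has the classical exponent $\Lambda(\theta_\pi)$, which is recovered in Section~\ref{sec:causal}. The problem of \cite{VA} is to maximize $\theta_\pi$.

\section{Maximizing the LD Exponent over Static Policies}\label{sec:static}
For $\theta>0$ and $0\le k<W$, define the thresholds
\begin{equation}\label{eq:g}
g_k(\theta)=-\frac1\theta\log\Big(1-p_{k+1}+p_{k+1}e^{-\theta(K-k-1)}\Big).
\end{equation}
The rule $\DD(\theta)$ senses channels $1,2,\dots$ in this order. It stops as soon as the number $s$ of idle channels among the first $k$ satisfies $s\ge g_k(\theta)$, or when $k=W$. The thresholds are nonincreasing in $k$, so $\DD(\theta)$ has both monotonicity properties of \cite{VA}. They are also nonincreasing in $\theta$, strictly so if $k<K-1$.

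\begin{theorem}\label{th:rule}
For every $\theta>0$, the rule $\DD(\theta)$ attains the maximum in \eqref{eq:psi}. Moreover, $\max_{\pi\in\Pi}\theta_\pi=\theta^*$, and $\pi^*=\DD(\theta^*)$ attains this maximum.
\end{theorem}

\begin{IEEEproof}
We combine the monotone-case argument of optimal stopping \cite{CRS} with an interchange of two channels. A state is $(k,s,U)$, where $U$ is the set of unsensed channels. Stopping costs $f(k,s)=e^{-\theta s(K-k)}$, and we minimize the expected cost. Sensing one channel of idle probability $p$ and then stopping costs $f(k,s)\phi(k,s,p)$, where
\[
\phi(k,s,p)=e^{\theta s}\big(1-p+pe^{-\theta(K-k-1)}\big).
\]
This factor is nondecreasing in $k$ and $s$, and nonincreasing in $p$. Call a state \emph{terminal} if $U=\emptyset$, or if $\phi(k,s,p_i)\ge1$ for $i=\min U$. All successors of a terminal state are terminal, whichever channel is sensed.

We show by induction on $|U|$ that it is optimal to stop at terminal states and to sense $i=\min U$ elsewhere. At a terminal state, sensing any $j$ and continuing optimally costs $f(k,s)\phi(k,s,p_j)\ge f(k,s)$, so stopping is optimal. At any other state, sensing $i$ beats stopping. It remains to compare $i$ with another first choice $j$. By induction, after $j$ we either stop or sense $i$. If we stop when $j$ is busy, we also stop when it is idle. There are therefore three cases.

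If we stop after both outcomes, replacing $j$ by $i$ does not increase the cost. If we sense $i$ after both outcomes, exchanging $i$ and $j$ leaves the cost unchanged. Finally, suppose that we stop only when $j$ is idle. Put $F=f(k+1,s+1)$, and let $V_l$ be the optimal cost at $(k+2,s+l,U\setminus\{i,j\})$. The cost is
\[
p_jF+(1-p_j)\big(p_iV_1+(1-p_i)V_0\big),
\]
and exchanging $i$ and $j$ lowers it by $(p_i-p_j)(V_1-F)$. The state defining $V_1$ is a successor of the terminal state $(k+1,s+1,U\setminus\{j\})$. Thus $V_1=f(k+2,s+1)\ge F$, which completes the induction.

Since $\phi(k,s,p_{k+1})\ge1$ is equivalent to $s\ge g_k(\theta)$, the first claim follows. Every rule has $\psi_\pi(\theta^*)\le\Lambda(\theta^*)$, with equality for $\pi^*$, so \eqref{eq:sign} gives the second.
\end{IEEEproof}

Each equation $g_k(\theta)=s$ with $1\le s\le k<W$ has at most one positive root. Let $\vartheta_1<\dots<\vartheta_m$ be the distinct roots, so that $m\le W(W-1)/2$. They do not depend on the traffic and are computed once. Algorithm~\ref{alg} locates $\theta^*$ among them.

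\begin{algorithm}[t]
\caption{Optimal static rule}\label{alg}
\begin{algorithmic}
\STATE \texttt{Initialization:} $l=0$, $u=m+1$, $\vartheta_0=0$, $\vartheta_{m+1}=\infty$.
\WHILE{$u-l>1$}
\STATE $i=\lfloor(l+u)/2\rfloor$.
\STATE If $\psi_{\DD(\vartheta_i)}(\vartheta_i)\ge\Lambda(\vartheta_i)$, set $l=i$; otherwise set $u=i$.
\ENDWHILE
\STATE \texttt{Output:} $\DD(\theta)$ for any $\theta\in(\vartheta_l,\vartheta_u)$.
\end{algorithmic}
\end{algorithm}

For comparison, Algorithm~B of \cite{VA} starts from the rule that stops at the first idle channel. It visits the states $(k,s)$ by increasing $s\ge1$ and, for each $s$, by increasing $k$. It changes ``stop'' to ``continue'' if this preserves the staircase and strictly increases $\theta_\pi$; otherwise it moves to the next $s$. Accepted changes are never undone.

\begin{theorem}\label{th:alg}
(a) Given the roots $\vartheta_i$, Algorithm~\ref{alg} returns $\pi^*$ after at most $2\log_2W$ evaluations of $\Lambda$ and $O(W^2\log W)$ arithmetic operations, exponentials and logarithms.

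(b) For $K=W=10$ and $p_i=0.55$, the channel parameters of the experiment in \cite{VA}, there are i.i.d.\ arrivals for which Algorithm~B returns a rule with $\theta_\pi<\theta^*$.
\end{theorem}

\begin{IEEEproof}
(a) The rule $\DD(\theta)$ is constant for positive $\theta\in[\vartheta_i,\vartheta_{i+1})$. By Theorem~\ref{th:rule}, the test succeeds exactly when $\theta^*\ge\vartheta_i$. There are at most $\lceil\log_2(m+1)\rceil\le2\log_2W$ tests, and each takes one pass over the $O(W^2)$ states $(k,s)$.

(b) Let $\vartheta=\log(11/9)$. From $0.45+0.55(9/11)^2=9/11$ and $0.45+0.55(9/11)^7<(9/11)^2$ we get $g_7(\vartheta)=1$ and $g_2(\vartheta)>2$. For $0\le i\le7$, let $\mathbf F_i$ continue exactly when $s=0$, or when $s=1$ and $k\le i$. Changing $\mathbf F_7$ to continue at $(2,2)$ strictly lowers its cost at $\vartheta$. We may therefore fix $y$ with $\psi_{\mathbf F_7}(\vartheta)<y<\psi(\vartheta)$.

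Let $A_t$ equal $B$ with probability $(e^y-1)/(e^{\vartheta B}-1)$, and $0$ otherwise. Then $\Lambda(\vartheta)=y$, and $\bar a<\EE R_{\mathbf F_0}$ for a large integer $B$. By \eqref{eq:sign}, $\theta_{\mathbf F_0}>0$ and $\theta^*>\vartheta$.

For $1\le i\le7$ and $\theta\le\vartheta$ we have $g_i(\theta)\ge1$, and hence $\psi_{\mathbf F_i}(\theta)\ge\psi_{\mathbf F_{i-1}}(\theta)$. Both inequalities are strict for $\theta<\vartheta$. Thus \eqref{eq:sign} gives $\theta_{\mathbf F_0}<\dots<\theta_{\mathbf F_7}<\vartheta$, and Algorithm~B accepts its first seven changes. Its output $\pi$ reaches $(7,1)$ with positive probability and continues there. But $g_7(\theta^*)<1$, so at $\theta^*$ stopping there is strictly better than any continuation. Hence $\psi_\pi(\theta^*)<\Lambda(\theta^*)$, that is, $\theta_\pi<\theta^*$.
\end{IEEEproof}

\section{Maximizing the LD Exponent over Causal Policies}\label{sec:causal}
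We first collect the standard tools used in this section. The letter $C$ denotes constants that do not depend on $d$, the policy or the initial state. For $\theta\ge0$ and $0\le n\le\infty$, the process
\begin{multline*}
M_t=\frac{r_\theta(X_{t\wedge n})}{r_\theta(X_0)}
\exp\Big(\theta A(0,t\wedge n]-(t\wedge n)\Lambda(\theta)\\
-\theta S(0,t]+\sum_{u=1}^t\psi_{\pi_u}(\theta)\Big)
\end{multline*}
is a mean-one martingale under every causal policy. Suppose that $n\le m$ and that all rules used in $(t,t+m]$ have $\psi_\pi(\theta)\ge\gamma$. Markov's inequality for the martingale started at $t$ gives
\begin{multline}\label{eq:chernoff}
\PP\{A(t,t+n]-S(t,t+m]\ge y\mid\mathcal F_t\}\\
\le Ce^{n\Lambda(\theta)-m\gamma-\theta y}.
\end{multline}

Let $\tilde\PP_n$ be the measure with density $M_t$ on $\mathcal F_t$, for $\theta=\theta^*$. Under it, the arrivals follow an irreducible chain of stationary mean $a^*$ up to time $n$, and the original chain afterwards. The service $S_t$ has conditional mean $\psi'_{\pi_t}(\theta^*)$.

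By \emph{concentration} we mean the following fact, valid under $\PP$ and $\tilde\PP_n$. For fixed $N,\eta>0$ there is $\omega>0$ such that, for large $d$ and with probability at least $1-e^{-\omega d}$, every arrival or service sum over a subinterval of $(0,Nd]$ is within $\eta d$ of the sum of the corresponding stationary or conditional means. It follows from the Chernoff bound for finite chains, Azuma's inequality, and a union bound.

Finally, put $E_n=\{A(0,n]>S(0,n+d]\}$. If all rules in a set $\Pi_0$ have $\EE R_\pi>\bar a$, we can fix $\theta_0>0$ with
\begin{equation}\label{eq:theta0}
\gamma_0:=\min_{\pi\in\Pi_0}\psi_\pi(\theta_0)>\Lambda(\theta_0)\ge\theta_0\bar a.
\end{equation}

\begin{lemma}\label{lem}
Let $N\ge\delta/(\gamma_0-\Lambda(\theta_0))$. Suppose that policies using only rules in $\Pi_0$ satisfy $\PP(E_n)\le e^{-\delta d+o(d)}$, uniformly in $X_0$ and $1\le n\le Nd$. If they are restarted whenever the queue is empty, they achieve $\delta$.
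\end{lemma}

\begin{IEEEproof}
On $L_t$, let $u$ be the last time up to $t+d$ with $Q_u=0$. Then $u<t$, no restart occurs in $(u,t+d]$, and $A(u,t]>S(u,t+d]$. Thus $\PP(L_t)\le\sum_{n\ge1}\max_{X_0}\PP(E_n)$, where $E_n$ refers to the policy without restarts. By \eqref{eq:chernoff} at $\theta_0$, the terms with $n>Nd$ sum to at most $Ce^{-\delta d}$.
\end{IEEEproof}

In particular, \eqref{eq:chernoff} at $\theta^*$ shows that the static rule $\pi^*$ achieves $\delta^*$.

\subsection{An upper bound for all policies}
For $\rho\ge0$, consider the compact set
\[
\Gamma_\rho=\{(\theta,\gamma):\theta\ge0,\ \bar a\theta\le\gamma\le a^*\theta,\ \gamma\le\psi(\theta)+\rho\},
\]
and define
\[
\hat\delta=\max\{\gamma:(\theta^*,\gamma)\in\operatorname{conv}\Gamma_0\}.
\]
This is the value at $\theta^*$ of the least concave majorant of $\min\{\psi(\theta),a^*\theta\}$ on the interval where $\psi(\theta)\ge\bar a\theta$.

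\begin{theorem}\label{th:upper}
Uniformly over causal policies, $\mathcal P_d\ge e^{-\hat\delta d-o(d)}$. Hence $\delta^*\le\dopt\le\hat\delta$.
\end{theorem}

\begin{IEEEproof}
The concave majorant is nondecreasing, so it has a supporting line at $\theta^*$ of some slope $q\ge0$. Put $h_\rho=\max_{\Gamma_\rho}(\gamma-\theta q)$. Then $\hat\delta=\theta^*q+h_0$, and $h_\rho\downarrow h_0$ as $\rho\downarrow0$ by compactness. Fix $\eta,\rho>0$. Condition on the history up to an arbitrary time, and relabel that time as $0$.

\emph{Step 1: building a backlog.} Let $\sigma$ be the first $t$ with $A(0,t]-S(0,t]\ge(q+2\eta)d$. Every rule has $\psi_\pi'(\theta^*)<\delta^*/\theta^*\le a^*$, and $\Pi$ is finite. By concentration, there is an integer $N_1$ such that the event
\[
G=\{\sigma\le N_1d,\ A(u,\sigma]\le a^*(\sigma-u)+\eta d\ \ \forall u\le\sigma\}
\]
has $\tilde\PP_\infty(G)\ge1/2$ for large $d$. Since $\psi_{\pi_u}(\theta^*)\le\Lambda(\theta^*)$ and the overshoot at $\sigma$ is bounded, $M_\sigma\le Ce^{\theta^*(q+2\eta)d}$. Therefore
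\begin{equation}\label{eq:step1}
\PP(G)\ge C^{-1}e^{-\theta^*(q+2\eta)d}.
\end{equation}

\emph{Step 2: a stretch of poor service.} On $G$, condition on $\mathcal F_\sigma$ and on the entire path of $X$. The channel states after $\sigma$ keep their law. We use a smoothed support function, an idea from Blackwell approachability \cite{Blackwell} and Hopf's formula \cite{Hopf}. Put
\begin{gather*}
z_u=\big(S(\sigma,\sigma+u]-qd,\ d-u\big),\\
\Phi(z)=\max_{w\in\operatorname{conv}\Gamma_\rho}\big(\langle w,z\rangle-\tfrac\kappa2|w|^2\big).
\end{gather*}
The constant $\kappa$ is chosen so that $|z_{u+1}-z_u|^2\le\kappa\rho$ always holds. We have $\Phi\ge0$ and $\Phi(z_0)\le h_\rho d$. If $w=(\theta,\gamma)$ is the maximizer at $z_u$, strong concavity of the maximand gives $\Phi(z_u+\Delta)\le\Phi(z_u)+\langle w,\Delta\rangle+|\Delta|^2/(2\kappa)$. Thus
\begin{equation}\label{eq:smooth}
\Phi(z_{u+1})\le\Phi(z_u)+\theta S_{\sigma+u+1}-\gamma+\rho/2.
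\end{equation}

Let $\tau$ be the first $u\ge0$ with $\Phi(z_u)\le\kappa\max_{w'\in\Gamma_\rho}|w'|^2$. We claim that $\gamma\ge\psi(\theta)+\rho$ when $u<\tau$. Otherwise, as $w$ lies in the cone $\bar a\theta\le\gamma\le a^*\theta$, we would have $(1+\epsilon)w\in\Gamma_\rho$ for small $\epsilon>0$. Optimality would give $\langle w,z_u\rangle\le\kappa|w|^2$, contradicting $u<\tau$.

Every rule has $\EE e^{-\theta R_\pi}\ge e^{-\psi(\theta)}$. By the claim and \eqref{eq:smooth}, the process $e^{-\Phi(z_u)-\rho u/2}$, stopped at $\tau$, is a submartingale bounded by $1$. Fix an integer $N_2>2h_\rho/\rho$. Under our conditioning,
\[
e^{-h_\rho d}\le\PP\{\tau\le N_2d\}+e^{-\rho N_2d/2},
\]
so $\tau\le N_2d$ has conditional probability at least $\frac12e^{-h_\rho d}$ for large $d$. Inserting the points $(\rho/a^*)(1,\bar a)$ and $(\rho/a^*)(1,a^*)$ of $\Gamma_\rho$ in the definition of $\Phi(z_\tau)$ yields
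\begin{equation}\label{eq:hit}
S(\sigma,\sigma+\tau]\le qd+\chi(\tau-d)+C,
\end{equation}
where $\chi(u)=\min\{\bar au,a^*u\}$.

\emph{Step 3: a missed deadline.} Given $\mathcal F_\sigma$, with probability at least $1/2$ we have $A(\sigma,\sigma+u]\ge\bar au-\eta d$ for all $u\le N_2d$. Step~2 applies to every arrival path. By \eqref{eq:step1}, this event, $G$ and $\{\tau\le N_2d\}$ therefore occur together with probability at least
\begin{equation}\label{eq:window}
C^{-1}e^{-(\theta^*(q+2\eta)+h_\rho)d}.
\end{equation}
Suppose that they do, and put $n=\sigma+\tau-d$. On $G$ we have $a^*\sigma\ge(q+\eta)d$, while \eqref{eq:hit} gives $a^*(d-\tau)\le qd+C$. Hence $1\le n\le(N_1+N_2)d$ for large $d$. Whether $n<\sigma$ or $n\ge\sigma$, our arrival bounds give
\[
A(0,n]\ge A(0,\sigma]+\chi(\tau-d)-\eta d.
\]
With \eqref{eq:hit}, this implies $A(0,n]-S(0,n+d]\ge\eta d-C>0$, so $L_n$ occurs.

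Thus the sum of $\PP(L_t)$ over any $(N_1+N_2)d$ consecutive periods is at least \eqref{eq:window}. Average over time, let $d\to\infty$, and then let $\eta,\rho\downarrow0$.
\end{IEEEproof}

\subsection{When a static policy is optimal}
Let $x^*=\psi'_{\pi^*}(\theta^*)$.

\begin{theorem}\label{th:iff}
We have $\dopt=\delta^*$ if and only if
\begin{equation}\label{eq:tangent}
\psi(\theta)\le\delta^*+x^*(\theta-\theta^*)\quad\text{whenever}\quad
\bar a\le\frac{\psi(\theta)}\theta\le a^*.
\end{equation}
If \eqref{eq:tangent} fails, an exponent larger than $\delta^*$ is achieved with two threshold rules and at most one switch per busy period.
\end{theorem}

\begin{IEEEproof}
Put $\beta^*=\delta^*-\theta^*x^*>0$. Suppose that \eqref{eq:tangent} holds. The line $\beta^*+x^*\theta$ then lies on or above the origin and the part of the graph of $\psi$ described in \eqref{eq:tangent}. Any remaining part of the upper boundary of $\Gamma_0$ is a segment from the origin to that graph. Hence $\hat\delta\le\delta^*$, and Theorem~\ref{th:upper} applies.

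Now suppose that \eqref{eq:tangent} fails at $\theta'$. Put $\pi'=\DD(\theta')$, $\gamma'=\psi(\theta')$, and $\beta'=\gamma'-\theta'x^*>\beta^*$. Since $\EE R_{\pi'}>\gamma'/\theta'\ge\bar a$, we may use \eqref{eq:theta0} with $\Pi_0=\{\pi^*,\pi'\}$. Fix $N$ as in Lemma~\ref{lem} for the exponent $\delta^*+1$. Choose $\epsilon\in(0,1)$ and $\eta$ with
\[
\epsilon(\beta'+\theta_0x^*)\le\gamma_0-\theta_0\bar a,\qquad
\eta=\frac{\epsilon(\beta'-\beta^*)}{2(\theta^*+\theta'+\theta_0)}.
\]
Let $m=\lfloor\epsilon d\rfloor$ and $B_t(u)=A(0,u]-S(0,t]$. Let $\sigma$ be the first $t$ for which $\nu=t+m-d\ge1$ and
\begin{align}
B_t(\nu)&\ge x^*m-\eta d,\label{eq:T1}\\
B_t(u)&\le x^*m+\chi(u-\nu)+\eta d\quad(1\le u\le t).\label{eq:T2}
\end{align}
These conditions recognize the most likely path to a missed deadline, $m$ periods before its end. The policy uses $\pi^*$ through period $\sigma$ and $\pi'$ afterwards. We bound $\PP(E_n)$ for $n\le Nd$.

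\emph{Case 1: $\sigma\ge n+d$.} The probability of $E_n\cap\{\sigma\ge n+d\}$ may be computed under the static policy $\pi^*$. Put $Z=A(0,n]-S(0,n+d]$. On $\mathcal F_{n+d}$, the density of $\PP$ with respect to $\tilde\PP_n$ is at most $Ce^{-\delta^*d-\theta^*Z}$.

Suppose that $0<Z\le\eta d/3$ and that all interval sums in $(0,n+d]$ are within $\eta d/3$ of their $\tilde\PP_n$-means. At $t=n+d-m$ we have $\nu=n$, and $B_t(n)=Z+S(t,n+d]$ is within $2\eta d/3$ of $x^*m$. The arrival means are $a^*$ before $n$ and $\bar a$ after it. Thus \eqref{eq:T1} and \eqref{eq:T2} hold, and $\sigma<n+d$. In Case~1, therefore, either $Z>\eta d/3$ or concentration fails. For some $\omega>0$ this gives
\begin{equation}\label{eq:case1}
\PP(E_n,\sigma\ge n+d)\le Ce^{-\delta^*d}\big(e^{-\theta^*\eta d/3}+e^{-\omega d}\big).
\end{equation}

\emph{Case 2: $\sigma=t<n+d$.} By \eqref{eq:T1} and \eqref{eq:chernoff} for the static policy $\pi^*$,
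\begin{equation}\label{eq:switch}
\PP\{\sigma=t\}\le Ce^{-\delta^*d+\beta^*m+\theta^*\eta d}.
\end{equation}
If $n\le t$, then $E_n$ requires the service in the next $m+n-\nu$ periods to be less than $B_t(n)$. Since $\bar a\le\gamma'/\theta'\le a^*$, we have $\theta'\chi(u)\le\gamma'u$ for all real $u$. So \eqref{eq:chernoff} at $\theta'$ and \eqref{eq:T2} give
\[
\PP(E_n\mid\mathcal F_t)\le Ce^{\theta'B_t(n)-\gamma'(m+n-\nu)}\le Ce^{-\beta'm+\theta'\eta d}.
\]
If $n>t$, use \eqref{eq:chernoff} at $\theta_0$ and $B_t(t)\le x^*m+\bar ad+\eta d$. By the choice of $\epsilon$,
\[
\PP(E_n\mid\mathcal F_t)\le Ce^{\theta_0B_t(t)-\gamma_0d}\le Ce^{-\beta'm+\theta_0\eta d}.
\]
Multiplying by \eqref{eq:switch} and summing over $t$, we obtain
\[
\PP(E_n,\sigma<n+d)\le Cd\,e^{-\delta^*d-\epsilon(\beta'-\beta^*)d/2}.
\]
With \eqref{eq:case1}, this verifies the hypothesis of Lemma~\ref{lem} for some $\delta\in(\delta^*,\delta^*+1]$.
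\end{IEEEproof}

\subsection{Attaining the upper bound}
Let $0<\theta_1<\theta^*<\theta_2$, and write $\theta^*=\mu_1\theta_1+\mu_2\theta_2$ with $\mu_1+\mu_2=1$. Put
\[
\pi_i=\DD(\theta_i),\qquad\gamma_i=\psi(\theta_i),\qquad c_i=\gamma_i/\theta_i,
\]
and $\bar\gamma=\mu_1\gamma_1+\mu_2\gamma_2$. From here on, $\pi_1$ and $\pi_2$ denote these two rules. Note that $\gamma_1<\gamma_2$ and $c_1>c_2$.

\begin{theorem}\label{th:exact}
Suppose that, for some $\lambda\in[0,\theta^*]$,
\begin{equation}\label{eq:bursty}
\lambda c_2-\Lambda(\lambda)\ge\theta^*c_1-\psi_{\pi_2}(\theta^*).
\end{equation}
Then $\bar\gamma$ is achieved by a policy using only $\pi^*,\pi_1,\pi_2$. If, in addition, the line through $(\theta_1,\gamma_1)$ and $(\theta_2,\gamma_2)$ lies on or above the graph of $\psi$, then
\[
\dopt=\hat\delta=\mu_1\psi(\theta_1)+\mu_2\psi(\theta_2).
\]
\end{theorem}

We call \eqref{eq:bursty} a burstiness condition: it makes long stretches of arrivals at the moderate rate $c_2$ too unlikely to compete with shorter, faster bursts.

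\begin{IEEEproof}
The last claim follows from the first and Theorem~\ref{th:upper}, because $\Gamma_0$ lies below the line. The right side of \eqref{eq:bursty} is positive, so $c_2>\bar a$. All three rules therefore have mean service above $\bar a$. By Lemma~\ref{lem}, it suffices to bound $\PP(E_n)$ for $n\le Nd$, with $N$ fixed.

\emph{Step 1: the policy.} Put $b=\lceil\sqrt d\rceil$ and $\ell=\lfloor d/b\rfloor-2$. We group periods into blocks, with service lagging by one block:
\[
\mathsf A_j=A(0,jb],\qquad\mathsf S_j=S(b,(j+1)b].
\]
Let $\alpha_j=\mathsf A_j-\mathsf A_{j-1}$ and $\zeta_j=\mathsf S_j-\mathsf S_{j-1}$. For $i=1,2$, define
\begin{align*}
H_i(j)&=\max_{0\le u\le j}(\mathsf A_u-c_ibu),\\
v_i(j)&=\gamma_ib(\ell-j)+\theta_i\big(\mathsf S_j-H_i(j)\big).
\end{align*}
Each $v_i$ changes by $O(b)$ per block. Call $j\ge0$ a \emph{record} if $H_2(j)=\mathsf A_j-c_2bj$. Let $\sigma$ be the first $j$ with $v_1(j)\ge v_2(j)$. For large $d$ we have $\sigma\ge1$, since $\gamma_1<\gamma_2$.

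Use $\pi^*$ in the first $b$ periods. In service block $j\ge1$, that is, in $(jb,(j+1)b]$, use
\[
\begin{cases}
\pi^*&\text{if $j\le\sigma$ and $j$ is a record},\\
\pi_2&\text{if $j\le\sigma$ and $j$ is not a record},\\
\pi_1&\text{if $j>\sigma$}.
\end{cases}
\]
This choice is determined at time $jb$, so the policy is causal.

\emph{Step 2: a pathwise inequality.} Let $k=\lceil n/b\rceil$ and $J=k+\ell=O(\sqrt d)$. Since $(J+1)b\le n+d$, the event $E_n$ implies $\mathsf A_k>\mathsf S_J$. Taking $u=k$ in $H_i(J)$ then shows that $v_1(J)<0$ and $v_2(J)<0$.

Define $j_1\le j_2\le j_3\le j_4\le J$ as follows. Let $j_3=\min\{\sigma,J\}$, let $j_2$ be the last record up to $j_3$, and let $j_1$ attain the maximum in $H_1(j_2)$. Let $j_4$ attain the maximum in $H_1(J)$ if $H_1(J)>H_1(j_3)$, and put $j_4=j_3$ otherwise. With $\bar v=\mu_1v_1+\mu_2v_2$, on $E_n$ we have
\begin{multline}\label{eq:telescope}
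\bar\gamma b\ell-O(b)\le[\bar v(0)-\bar v(j_2)]+[v_2(j_2)-v_2(j_3)]\\
+[v_1(j_3)-v_1(J)].
\end{multline}
Indeed, $\bar v(0)=\bar\gamma b\ell$, and $v_2(j_2)\ge\bar v(j_2)-O(b)$ because $j_2\le\sigma$. The remainder $v_1(j_3)-v_2(j_3)-v_1(J)$ is at least $-v_1(J)>0$ if $\sigma\le J$, and equals $-v_2(J)>0$ otherwise.

We claim that the right side of \eqref{eq:telescope} is at most $\sum_{j=1}^J\xi_j$, where
\[
\xi_j=\begin{cases}
\theta^*(\alpha_j-\zeta_j),&\text{records }j\le j_1,\\
\lambda(\alpha_j-c_2b)+\theta^*(c_1b-\zeta_j),&\text{other }j\le j_2,\\
\gamma_2b-\theta_2\zeta_j,&j_2<j\le j_3,\\
\theta_1(\alpha_j-\zeta_j),&j_3<j\le j_4,\\
\gamma_1b-\theta_1\zeta_j,&j_4<j\le J.
\end{cases}
\]
The index $j_2$ is a record, and $\mathsf A_{j_2}\le\mathsf A_{j_1}+c_1b(j_2-j_1)$. The first bracket is therefore at most
\[
\theta^*\big(\mathsf A_{j_1}+c_1b(j_2-j_1)-\mathsf S_{j_2}\big).
\]
The sum of $\alpha_j-c_2b$ over the non-records $j\le j_1$ is nonpositive, since this holds for each run of non-records following a record. Its sum over $j_1<j\le j_2$ is nonnegative, since $j_2$ is a record. As $0\le\lambda\le\theta^*$ and $c_2<c_1$, the first bracket is at most $\sum_{j\le j_2}\xi_j$. The second bracket equals $\sum_{j_2<j\le j_3}\xi_j$, because $H_2$ is constant on $[j_2,j_3]$. The third is at most $\sum_{j>j_3}\xi_j$, because
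\[
H_1(J)-H_1(j_3)\le\mathsf A_{j_4}-\mathsf A_{j_3}-c_1b(j_4-j_3).
\]
This proves the claim. Thus $E_n$ implies $\sum_j\xi_j\ge\bar\gamma d-O(\sqrt d)$.

\emph{Step 3: a union bound.} A \emph{pattern} consists of $j_1,\dots,j_4$ and the set of records in $\{1,\dots,J\}$. There are at most $2^J(J+1)^4=e^{O(\sqrt d)}$ patterns. Each one determines the form of every $\xi_j$ and a deterministic schedule of rules. When it occurs, the actual services equal those of this schedule on the same channel states.

Under a deterministic schedule, the $\zeta_j$ are independent of each other and of the arrivals. Also, $\EE[e^{\theta\alpha_j}\mid X_0,\dots,X_{(j-1)b}]\le Ce^{b\Lambda(\theta)}$ for each fixed $\theta$. Hence block $j$ contributes a factor at most $Ce^{by}$ to $\EE\exp\sum_j\xi_j$. In the five cases we may take $y$ to be, respectively,
\begin{gather*}
\Lambda(\theta^*)-\delta^*,\qquad
\Lambda(\lambda)-\lambda c_2+\theta^*c_1-\psi_{\pi_2}(\theta^*),\\
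0,\qquad\Lambda(\theta_1)-\gamma_1,\qquad0.
\end{gather*}
In the second case the rule is $\pi^*$ or $\pi_2$, and we used $\psi_{\pi^*}(\theta^*)\ge\psi_{\pi_2}(\theta^*)$. All five numbers are nonpositive, by \eqref{eq:bursty} and $\theta_1<\theta^*$. The expectation is therefore at most $C^J$. Markov's inequality, summed over the patterns, gives $\PP(E_n)\le e^{-\bar\gamma d+O(\sqrt d)}$.
\end{IEEEproof}

The proofs in this section use only that the channel states are i.i.d.\ across periods and independent of the arrivals, that $\Pi$ is finite, that $\PP\{R_\pi=0\}>0$, and that $0<\bar a<\max_\pi\EE R_\pi$. Taking $\Pi=\{\pi\}$ makes $\Gamma_0$ convex and recovers the static exponent $\Lambda(\theta_\pi)$. Theorems~\ref{th:upper}--\ref{th:exact} also hold for channels that are dependent within a period, provided that all are busy together with positive probability. In that case $\DD(\theta)$ is replaced by any maximizer in \eqref{eq:psi}, which need not be a threshold rule.

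\section{Results and Discussion}\label{sec:results}
For constant arrivals, $a^*=\bar a$ and \eqref{eq:tangent} concerns only $\theta=\theta^*$. The rule $\pi^*$ is then optimal among all causal policies. If $a^*>\bar a$, the range in \eqref{eq:tangent} contains a neighborhood of $\theta^*$. Every corner of $\psi$ is convex, since $\psi$ is a maximum of finitely many smooth functions. So if $a^*>\bar a$ and $\theta^*$ is a corner, no static policy is optimal.

This occurs already in the equal-probability model of \cite{VA}. Take $W=2$, $K=4$ and $p_1=p_2=2/3$. Let the arrivals be i.i.d., equal to $3$ with probability $3/7$ and to $0$ otherwise. Put $z=e^{-\theta}$. By Theorem~\ref{th:rule}, $\psi$ is the maximum of
\[
\psi_{\pi_1}=-2\log\frac{1+2z^2}3,\qquad
\psi_{\pi_2}=-\log\frac{1+2z^2+6z^3}9.
\]
Here $\pi_1$ senses both channels and is optimal for $z\ge1/2$, while $\pi_2$ stops at the first idle channel and is optimal for $z\le1/2$. At $z=1/2$, both functions and $\Lambda$ equal $\log4$. Thus $\theta^*=\log2$ and $\delta^*=\log4$.

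The two slopes at $\theta^*$ are $4/3$ and $13/9$. The two strictly concave curves therefore have a common tangent of intermediate slope. It touches them at points $\theta_1<\theta^*<\theta_2$ and passes strictly above $(\theta^*,\delta^*)$. Direct evaluation gives $\psi_{\pi_1}'>13/9$ at $z=0.54$ and $\psi_{\pi_2}'<4/3$ at $z=0.46$. Both contact points thus have $0.46<z<0.54$, whence $1.93<c_2<c_1<2.08$. With $\lambda=0.3$, the left side of \eqref{eq:bursty} exceeds $0.09$, while the right side is less than $0.08\log2<0.06$.

By Theorem~\ref{th:exact}, $\dopt$ is exactly the height of the common tangent at $\log 2$. Numerically, $\dopt-\delta^*\approx8.6\times10^{-4}$. The gain is strict but small, so here the upper bound also certifies that the closed-form static rule is within $0.1\%$ of the best exponent of any causal policy.

\section{Conclusion}\label{sec:conclusion}
For independent channels with unequal idle probabilities, the best static rule senses in decreasing order of availability and stops at the thresholds \eqref{eq:g} evaluated at $\theta^*$. Bisection finds this rule, whereas the greedy algorithm of \cite{VA} may miss it. Its exponent is optimal among all causal policies exactly when the tangent condition \eqref{eq:tangent} holds. Otherwise $\delta^*<\dopt\le\hat\delta$, and the upper bound is attained under the hypotheses of Theorem~\ref{th:exact}. The value of $\dopt$ in the remaining cases is open.

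\end{document}
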